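# The Price of Symmetry in Hidden Particle Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden particle model is maximally strict for a set of reactions if it allows exactly their integer combinations. Schulte showed that the Smith Normal Form decides whether such a model needs hidden particles. We ask how many it needs if it must also share the permutation symmetries of the data. For data of rank $r$, fewer than $2^{r+1}$ always suffice. Our main result is that exponentially many can be necessary, even when one suffices without symmetry. The examples consist of $2^{\ell-1}$ many-body decays among $2\ell+1$ particles, all equivalent under symmetry. If the symmetry group must act on the hidden particles and $\ell\ge3$ is odd, the minimum is exactly $2^{\ell-1}$, one hidden particle per decay. If each symmetry only has to extend to some permutation of the hidden particles, the minimum is still $2^{\Omega(\ell)}$. We also give a polynomial-time test, based on Smith decomposition, for whether copies of proposed multiplets can complete a maximally strict model. As a by-product, we find the exact size of the smallest equivariant linear lift of the parity polytope in odd dimension.

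## 1 Introduction: Symmetric Data and Hidden Particles

The quantum numbers of particle physics have evident symmetries. Exchanging the electron family with the muon family, or particles with antiparticles, leaves the set of conservation laws unchanged. The neutrinos take part in these exchanges, although they were inferred indirectly. A physicist who postulates a new particle therefore expects to postulate its symmetry partners too.

The latent nullspace algorithm of [Schulte, 2009] infers conservation laws and hidden particles from a matrix of observed reactions. It treats the reactions one at a time, so its output need not have the symmetries of its input. This paper asks: *how many hidden particles does it take to explain symmetric data symmetrically?*

**Task Description and Approach.** We keep Schulte's criterion that a model should be maximally strict, forbidding as many unobserved reactions as possible. We add the requirement that every relabelling of the detected particles that preserves the data should extend to the hidden particles. Such a model is *symmetric*. It is *equivariant* if the extensions form a group action.

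Our lower bounds rest on one observation. The reactions allowed by a model are preserved by its symmetries, and also by every *integer* matrix that is a *rational* combination of its symmetries. For our data we show that a small model always has such a matrix that turns an observed reaction into a forbidden one.

**Related Work.** The matrix framework is due to [Valdés-Pérez *et al.*, 1993]. To our knowledge, the cost of symmetry for hidden particles has not been studied.

The closest work concerns linear programs with auxiliary variables. [Yannakakis, 1991] introduced symmetric formulations and the use of small supports to analyze them. [Kaibel *et al.*, 2012] showed that symmetry can force superpolynomial size. Our data are the vertices of the parity polytope. For that polytope in dimension $\ell\ge 8$, [Fawzi *et al.*, 2015] prove that equivariant semidefinite lifts, and hence equivariant linear lifts, have size at least $\binom{\ell}{\lceil \ell/4\rceil}\approx2^{0.81\ell}$. Those results concern real variables and inequalities, whereas hidden particles are integer variables subject to equations. For linear lifts and odd $\ell$, our method improves their bound to the exact value $2^{\ell-1}$.

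The smallest invariant generating set of a lattice can be exponentially large [Heath, 2025]. This does not give a lower bound for our problem, since a lattice with no small invariant generating set may need no hidden particles at all.

**Contributions.**

1. A family of data sets that need one hidden particle without symmetry, $2^{\Omega(\ell)}$ in a symmetric model, and exactly $2^{\ell-1}$ in an equivariant model when $\ell$ is odd.
2. The worst case over data of rank at most $r$, which is $\Theta(2^r)$ for equivariant models and $2^{\Theta(r)}$ for symmetric models.
3. An exact polynomial-time test for whether copies of given multiplets support a maximally strict model.

**Paper Organization.** Section 2 fixes notation, and Section 3 defines symmetric models. Section 4 constructs them. Section 5 states and discusses the lower bounds, which are proved in the appendices.

## 2 Background and Notation

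Let $D$ be the set of $n$ detected particles. A **reaction** is a vector in $\mathbb Z^D$ that counts reagents minus products. The data matrix $R$ has $m$ reactions as its rows and has rank $r$. Its **integer span** $L$ is the group generated by the rows. Its **reaction span** $\overline L$ is the set of integer vectors in the rational row space.

A **model** consists of a finite set $H$ of hidden particles and an integer matrix $Q^*$ of conserved quantities, with columns indexed by $\Omega=D\sqcup H$. Only the null space $V\subseteq\mathbb Q^\Omega$ of $Q^*$ matters, and every subspace is such a null space. We therefore identify the model with $V$. The reactions **consistent** with it form the group
$$C(V)=\{v\in\mathbb Z^D:(v,y)\in V\text{ for some }y\in\mathbb Z^H\}.$$
A model consistent with the data has $C(V)\supseteq L$, and equality is always attainable (see Theorem 4). So $V$ is **maximally strict** in Schulte's sense exactly when $C(V)=L$. Without hidden particles, the smallest attainable $C(V)$ is $\overline L$.

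We identify permutations with their matrices. We write $[\ell]=\{1,\dots,\ell\}$, $G_x$ for the stabilizer of $x$, and $\mathrm{Alt}(B)$ for the group of even permutations that move only elements of $B$. Appendix B uses two published results.

**Theorem 1** ([Dixon and Mortimer, 1996], from Theorem 5.2B). *Let $\ell>8$ and $1\le k\le\ell/4$. A subgroup of $\mathrm{Sym}(\ell)$ of index less than $\binom\ell k$ contains $\mathrm{Alt}(B)$ for some $B$ with $|B|>\ell-k$.*

**Theorem 2** (Unaffected Stabilizer Theorem, [Babai, 2016], Theorem 1.3.1(a)). *Let $G$ be a finite permutation group with orbits of size at most $n_0$. Let $\varphi:G\to\mathrm{Alt}(B)$ be a surjective homomorphism, where $|B|>\max\{8,\,2+\log_2n_0\}$. Call a point $x$ unaffected if $\varphi(G_x)=\mathrm{Alt}(B)$. Then $\varphi$ maps the pointwise stabilizer of the unaffected points onto $\mathrm{Alt}(B)$.*

## 3 Symmetric Hidden Particle Models

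Let $\mathrm{Aut}(R)$ be the group of permutations of $D$ that preserve the set of rows of $R$. A **symmetry of a model** is a permutation of $\Omega$ that preserves $D$ and $V$. Equivalently, it relabels detected and hidden particles so that conserved quantities go to conserved quantities.

**Definition 3.** *A model is **symmetric** for $R$ if every element of $\mathrm{Aut}(R)$ is the restriction of a symmetry of the model. It is **equivariant** if these symmetries can be chosen to form an action of $\mathrm{Aut}(R)$ on $\Omega$. We write*
$$h(R)\le h_{\rm sym}(R)\le h_{\rm eq}(R)$$
*for the least number of hidden particles in a maximally strict model that is, respectively, arbitrary, symmetric and equivariant.*

In an equivariant model the hidden particles form multiplets, that is, orbits, of $\mathrm{Aut}(R)$. A symmetric model has more freedom, because its group may be an extension of $\mathrm{Aut}(R)$ by symmetries that move only hidden particles.

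*Example.* Let $p$ be an odd prime. Take particles $x_1,\dots,x_{p-1}$, with indices read modulo $p$, and all reactions $x_i+x_j\to x_{i+j}$ with $i+j\not\equiv0$. Modulo $L$ we have $x_i=ix_1$ and $px_1=0$, so $\mathbb Z^D/L\cong\mathbb Z/p$. The group $\mathrm{Aut}(R)$ consists of the $p-1$ multiplications of indices. Giving $x_i$ charge $i$, and one hidden particle charge $p$, shows that $h(R)=1$.

A maximally strict symmetric model needs $p-1$ hidden particles. To see this, consider the free abelian group $F=\mathbb Z^\Omega/(V\cap\mathbb Z^\Omega)$. Its quotient by the hidden particles is $\mathbb Z/p$, so they span $F\otimes\mathbb Q$. Let $g$ extend multiplication by a primitive root $\alpha$, and let $c_1,c_2,\dots$ be its cycle lengths on $H$. The characteristic polynomial of $g$ on $F$ divides $\prod_i(X^{c_i}-1)$, and it has the root $\alpha$ modulo $p$. Hence $p-1$ divides some $c_i$.

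## 4 Computing Symmetric Maximally Strict Models

**Theorem 4.** *For every data matrix $R$ with $m$ rows and rank $r$,*
$$h_{\rm eq}(R)\le\min\{\,m,\ \ |\mathrm{Aut}(R)|\cdot h(R),\ \ 2^{r+1}-2\,\}.$$

*Proof.* Let $W$ be a finite invariant generating set of $L$. The model $V=\{(\sum_{w}y_ww,\ y):y\in\mathbb Q^W\}$ is equivariant and has $C(V)=L$. Taking $W$ to be the set of rows gives the first bound.

For the second, let $V_0$ be a maximally strict model, and take one copy of its hidden particles for each $\gamma\in\mathrm{Aut}(R)$. Let $V$ consist of all $(v,(y_\gamma)_\gamma)$ with $(\gamma^{-1}v,y_\gamma)\in V_0$ for every $\gamma$. Then $C(V)=\bigcap_\gamma\gamma L=L$. The model is invariant when $\delta\in\mathrm{Aut}(R)$ sends copy $\gamma$ to copy $\delta\gamma$.

For the third, we use the relevant vectors of [Voronoi, 1908], a well-known canonical generating set [Dutour Sikirić *et al.*, 2020]. Let $W$ contain each nonzero $v\in L$ for which $\pm v$ are the only shortest vectors of $v+2L$ in Euclidean length. This set is invariant and has at most $2(2^r-1)$ elements. If $v\in L$ is nonzero and not in $W$, there is $u\in v+2L$ with $u\ne\pm v$ and $|u|\le|v|$. Then $v$ is the sum of the nonzero lattice vectors $(v\pm u)/2$, whose squared lengths add up to at most $|v|^2$. Both are shorter than $v$, so $W$ generates $L$ by induction. ∎

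The example of Section 3 attains the second bound.

Suppose next that a user proposes the types of multiplet that may be hidden. The proposal is a finite set $Y\supseteq D$ with a permutation group $G$ that preserves $D$ and induces elements of $\mathrm{Aut}(R)$ on it. Let $\mathcal O(G)$ be the set of integer matrices in the rational span of $G$.

**Theorem 5.** *The following are equivalent.*

1. *There is a maximally strict $G$-invariant model whose hidden particles form finitely many copies of $Y$.*
2. *The $D\times D$ block of every $A\in\mathcal O(G)$ maps $L$ into $L$.*

*When they hold, $r|Y|$ copies suffice.*

*Proof.* Assume (1), and let $A=\sum_gc_gg\in\mathcal O(G)$. The same combination acts on $\mathbb Q^\Omega$. It preserves $V$, and it is an integer matrix on $D$ and on each copy of $Y$. So it preserves $C(V)=L$.

Assume (2), and let $v_1,\dots,v_r$ be a basis of $L$. Put
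$$V=\Big\{\Big(\sum_jA_jv_j,\ A_1,\dots,A_r\Big):A_j\in\mathrm{span}_{\mathbb Q}G\Big\},\tag{1}$$
where $A_j$ acts on $v_j$ through its $D\times D$ block. The hidden coordinates are the entries of the $A_j$, and each column is a copy of $Y$. Left multiplication by $G$ preserves $V$. At an integer point every $A_j$ lies in $\mathcal O(G)$, so $C(V)\subseteq L$. Scalar matrices give $C(V)\supseteq L$. ∎

**Algorithm 1: The Multiplet Test**

*Input:* $R$, the set $Y$, and generators of $G$.

1. Starting from the identity, multiply by generators and keep each product that is linearly independent of those already kept. Stop when nothing new is found.
2. Write the kept matrices as the rows of a matrix $M$, and compute a Smith decomposition $S=XMZ$.
3. Take the rows of $Z^{-1}$ at the nonzero diagonal entries of $S$. They form a basis of $\mathcal O(G)$.
4. If every basis element maps every $v_j$ into $L$, return the model (1). Otherwise report failure.

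**Run-time Analysis.** Step 1 keeps at most $|Y|^2$ permutation matrices. The other steps are Smith and Hermite normal form computations, which take polynomial time [Kannan and Bachem, 1979]. So the test is polynomial in the size of its input, even when $G$ is exponentially large.

## 5 Data That Force Exponentially Many Hidden Particles

### 5.1 Construction and Results

Fix $\ell\ge3$. The detected particles are a heavy particle $z$ and $\ell$ doublets $\{a_i,b_i\}$. Consider the decays
$$z\to x_1+\dots+x_\ell,\qquad x_i\in\{a_i,b_i\}.$$
Call a decay **even** or **odd** according to the number of $b$'s among its products. The data matrix $R_\ell$ lists the $2^{\ell-1}$ even decays. Let $\sigma_i$ be the **flip** that exchanges $a_i$ and $b_i$, and let $E$ be the group of products of an even number of flips.

**Proposition 6.** *The matrix $R_\ell$ has rank $\ell+1$, and its nonzero Smith entries are $1,\dots,1,2$. The odd decays lie in $\overline L\setminus L$. Moreover $h(R_\ell)=1$ and $\mathrm{Aut}(R_\ell)=E\rtimes\mathrm{Sym}(\ell)$.*

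*Proof.* Let $q_i$ be the quantity with value $1$ on $z,a_i,b_i$ and $0$ elsewhere. An integer vector $v$ that conserves all $q_i$ is determined by the free coordinates $(v(z),-v(b_1),\dots,-v(b_\ell))$. In these coordinates the rows are $(1,\beta)$, with $\beta\in\{0,1\}^\ell$ of even weight. Since $\ell\ge3$, they generate exactly the vectors $(t,\beta)\in\mathbb Z^{\ell+1}$ with $\sum_i\beta_i$ even. So $L$ has rank $\ell+1$ and index $2$ in $\overline L$, and a hidden particle is needed.

One suffices. Add a quantity with value $1$ on each $b_i$, value $-2$ on the hidden particle, and $0$ elsewhere.

A symmetry of the data fixes the only reagent $z$. It permutes the doublets, since these are the only pairs that never occur together. It must also preserve evenness, which gives the stated group. ∎

The one-particle model counts $b$'s, so the flips do not preserve it. Our main theorem says that this cannot be repaired cheaply.

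**Theorem 7.** *Let $V$ be a model consistent with $R_\ell$ that has $h$ hidden particles. Suppose that one of the following holds.*

1. *$\ell\ge3$ is odd, $V$ is equivariant, and $h<2^{\ell-1}$.*
2. *$\ell\ge25$, $V$ is symmetric, and $h<\binom\ell k$, where $k=\lfloor(\ell-1)/24\rfloor$.*

*Then $C(V)\supseteq\overline L$. Consequently $h_{\rm eq}(R_\ell)=2^{\ell-1}$ for odd $\ell\ge3$, and $h_{\rm sym}(R_\ell)\ge\binom\ell k\ge24^k$ for $\ell\ge25$.*

In each case the appendices construct a matrix $A$ on $\mathbb Q^\Omega$ with this property:

> $(*)$ $A$ is an integer matrix, block diagonal with respect to $D\sqcup H$, with $AV\subseteq V$ and with detected block $\sigma_1$.

Given $(*)$, extend an even decay to an integer point of $V$ and apply $A$. The result shows that an odd decay is consistent with $V$. Since $L$ has index $2$ in $\overline L$, the group $C(V)$ contains $\overline L$. The matching upper bound $2^{\ell-1}$ is the first bound of Theorem 4.

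Taking $\ell\in\{r-1,r-2\}$ odd and combining Theorems 4 and 7 gives the worst case.

**Corollary 8.** *For $r\ge4$, the largest value of $h_{\rm eq}(R)$ over data of rank at most $r$ lies between $2^{r-3}$ and $2^{r+1}-2$. The largest value of $h_{\rm sym}(R)$ is $2^{\Theta(r)}$. Both statements remain true for data with $h(R)=1$.*

### 5.2 Discussion

**A threshold.** Below the bounds of Theorem 7, hidden particles achieve nothing: the model allows every reaction that the strictest model without hidden particles allows. For odd $\ell$, the best equivariant model is the most naive one, with a separate hidden particle for each observed decay.

**Size of the reactions.** The data $R_\ell$ consist of one reaction up to symmetry, but that reaction involves $\ell+1$ particles. Large reactions are unavoidable in an exponential example. If every reaction involves at most $c$ particles, there are at most $(2n+1)^c$ distinct rows, and Theorem 4 gives a polynomial bound.

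**Formulations of parity.** In Part 1 the matrix $A$ is a permutation, so the proof also covers inequalities. Regard $a_i,b_i$ as real variables. Call a point with all $(a_i,b_i)\in\{(1,0),(0,1)\}$ even or odd according to $\sum_ib_i$. The parity polytope is the convex hull of the even points.

**Corollary 9.** *Let $\ell\ge3$ be odd. Consider real linear equations in the $a_i,b_i$ and in $h$ auxiliary variables, each confined to a prescribed subset of $\mathbb R$. Suppose that $E\rtimes\mathrm{Sym}(\ell)$ acts on the auxiliary variables, preserving the prescribed subsets and the solution space of the equations. If some even point extends to a feasible solution and no odd point does, then $h\ge2^{\ell-1}$.*

*In particular, the smallest linear lift of the parity polytope that is equivariant under this group has exactly $2^{\ell-1}$ nonnegative variables.*

The prescribed subsets may be half-lines or sets of integers, so the lower bound includes mixed-integer formulations. We claim no improvement for semidefinite lifts.

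## 6 Conclusion and Future Work

The Smith Normal Form tells us whether data call for hidden particles. It says little about how many a symmetric explanation needs. A single Smith entry equal to $2$ can call for one hidden particle without symmetry and exponentially many with it, even if the hidden sector has symmetries of its own.

Three questions remain. (1) What is the true exponent of $h_{\rm sym}(R_\ell)$? Our lower and upper bounds differ by a constant factor in the exponent. (2) For reactions of bounded size and $h(R)=1$, can $h_{\rm sym}(R)$ grow faster than the linear rate in Section 3? (3) How hard is it to compute $h_{\rm sym}$ or $h_{\rm eq}$ when no multiplets are proposed?

## Appendix A: Proof of Theorem 7, Part 1, and Corollary 9

Identify $E$ with the even-weight vectors of $\mathbb F_2^\ell$. For a binary linear code $U$, let $\omega(U)$ be the number of distinct codes obtained from $U$ by permuting coordinates.

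**Lemma 10.** *Let $\ell$ be odd and $U\le E$. If $\omega(U)<|U|$, then $U$ contains all even-weight vectors supported on some set of more than $\ell/2$ coordinates.*

*Proof.* Call coordinates $i,j$ equivalent if $e_i+e_j\in U$. Then $U$ contains all even-weight vectors supported on any one class. Let the classes have sizes $\lambda_1\ge\dots\ge\lambda_t$, and suppose $\lambda_1<\ell/2$. We show that $\omega(U)\ge|U|$.

Summing coordinates within each class maps $U$ onto a code $U'\le\mathbb F_2^t$, and $U$ is the full preimage of $U'$. Thus $|U|=2^{\ell-t}|U'|$. The words of $U'$ have even weight and none has weight $2$, so nonzero words have weight at least $4$. Let $\mathcal A\le\mathrm{Sym}(t)$ consist of the permutations that preserve both $U'$ and the class sizes. A permutation preserving $U$ must permute the classes, so
$$\omega(U)=\frac{\ell!}{\lambda_1!\cdots\lambda_t!\,|\mathcal A|}.$$
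It therefore suffices to prove
$$\text{(a)}\ \ \frac{\ell!}{\lambda_1!\cdots\lambda_t!}\ge2^{\ell-t}\,t!,\qquad\qquad\text{(b)}\ \ \frac{t!}{|\mathcal A|}\ge|U'|.$$

For (a), use induction on odd $\ell$. If $\lambda_2\ge2$, decrease $\lambda_1$ and $\lambda_2$ by one each. This divides the right side by $4$, and the left side by $\ell(\ell-1)/(\lambda_1\lambda_2)\ge4$. All parts remain below $(\ell-2)/2$: indeed $2\lambda_3\le\ell-\lambda_1\le\ell-2$, and $\ell-2$ is odd.

If $\lambda_2=1$, then $\ell=\lambda_1+t-1$ and $\lambda_1<t-1$. The left side equals $t!\prod_{j=2}^{\lambda_1}(j+t-1)/j$. This product has $\ell-t$ factors, each at least $2$.

For (b), let $f=\dim U'$, and note that $t!/|\mathcal A|\ge\omega(U')$. The case $f=0$ is trivial. If $f=1$, then $\omega(U')\ge2$ unless the nonzero word is all ones. In that case $t$ is even, so the class sizes are not all equal, and again $\mathcal A\ne\mathrm{Sym}(t)$.

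If $f\ge2$, order the coordinates so that $U'$ has a generator matrix $[I_f\mid N]$. The rows of $N$ are distinct and have weight at least $3$. Permuting rows or columns of $N$ gives permuted copies of $U'$, and different matrices $N$ give different codes. Row permutations give $f!$ copies, which is enough for $f\ge4$.

For $f\in\{2,3\}$, some row of $N$ is not all ones. That row has at least $4$ images under column permutations, so the set of rows is not invariant under them. This gives at least $2\cdot f!\ge2^f$ copies. ∎

*Proof of Part 1.* Let $x$ be a hidden particle and let $U$ be its stabilizer in $E$. Each permuted copy of $U$ is the stabilizer in $E$ of some particle in the multiplet of $x$. As $E$ is abelian, different copies belong to different $E$-orbits. Hence the multiplet has at least $\omega(U)\,2^{\ell-1}/|U|$ members, and so $\omega(U)<|U|$.

By Lemma 10, there is a set $B_x\subseteq[\ell]$ with $|B_x|>\ell/2$ such that all even products of flips within $B_x$ fix $x$. Detected particles have such sets too: take $[\ell]\setminus\{i\}$ for $a_i$ and $b_i$, and $[\ell]$ for $z$.

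Because $\ell$ is odd, each character of $E$ is $\chi_I(u)=(-1)^{|I\cap\operatorname{supp}u|}$ for a unique $I\subseteq[\ell]$ with $|I|<\ell/2$. Let $P_I=2^{1-\ell}\sum_{u\in E}\chi_I(u)\,u$ be the corresponding projection on $\mathbb Q^\Omega$, and define
$$A=\sum_{I\not\ni1}P_I-\sum_{I\ni1}P_I .$$
This is a rational combination of symmetries, so $AV\subseteq V$.

Fix a particle $x$ with basis vector $e_x$. If $P_Ie_x\neq0$, then $\chi_I$ is trivial on the stabilizer of $x$ in $E$. So $I$ contains $B_x$ or is disjoint from it, and the sizes exclude the first case.

Choose $j\in B_x$ and put $u=\sigma_1\sigma_j$, which is the identity if $j=1$. For every $I$ disjoint from $B_x$, the value $\chi_I(u)$ is the coefficient of $P_I$ in $A$. Therefore $Ae_x=ue_x$. So $A$ sends each particle to a particle in its own multiplet. If $x$ is detected, then $\sigma_j$ fixes $x$, and $Ae_x=\sigma_1e_x$. This proves $(*)$. ∎

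*Proof of Corollary 9.* Suppose $h<2^{\ell-1}$, and build $A$ as above. Since $A^2$ is the identity, $A$ permutes the variables. It does so within orbits, so it respects the prescribed subsets. Its coefficients as a combination of elements of $E$ sum to $1$, the coefficient of $P_\emptyset$. So it also preserves the affine solution space. It thus takes a feasible extension of an even point to a feasible extension of an odd point, a contradiction.

A linear lift takes the stated form once we adjoin the variables $a_i,b_i$ and use the affine hull of the feasible set as the solution space. Writing points as convex combinations of the $2^{\ell-1}$ vertices attains the bound. ∎

## Appendix B: Proof of Theorem 7, Part 2

Let $G$ be the group of all symmetries of $V$ that restrict to elements of $\mathrm{Aut}(R_\ell)$. Its action on doublets gives a surjection $\pi:G\to\mathrm{Sym}(\ell)$, with kernel $K$. The flips may now have non-commuting extensions, so the character argument is not available.

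Instead we start from an extension of a double flip. Each particle depends on only a few doublets, and we conjugate the unwanted second flip away from those doublets. Signed integer weights make these choices agree with one another.

### Step 1: Supports and local symmetries

For each particle $x$ there is a set $B$ with $|B|\ge\ell-k$ and $\mathrm{Alt}(B)\le\pi(G_x)$. For hidden $x$ this follows from Theorem 1, since $\pi(G_x)$ has index at most $h$. For detected $x$ it is clear.

Any two such sets $B,B'$ overlap, so $\mathrm{Alt}(B)$ and $\mathrm{Alt}(B')$ generate $\mathrm{Alt}(B\cup B')$. Hence there is a largest such set. We call its complement the **support** $S(x)$. Then
$$|S(x)|\le k,\qquad S(gx)=\pi(g)S(x),\qquad S(a_i)=S(b_i)=\{i\},\qquad S(z)=\emptyset .$$

**Lemma 11.** *Let $B\subseteq[\ell]$ with $|B|\ge5$, and let $\tau\in\mathrm{Alt}(B)$. Some $u\in G$ with $\pi(u)=\tau$ fixes every particle whose support is disjoint from $B$.*

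*Proof.* Write $G^B=\pi^{-1}(\mathrm{Alt}(B))$. Let $S(x)\cap B=\emptyset$, and put $B'=[\ell]\setminus S(x)$, which contains $B$.

All orbits have size at most $\max\{2\ell,h\}\le2^{\ell/2}$, because $\binom\ell k\le(24e)^{\ell/24}$. Also $|B'|\ge23\ell/24>\max\{8,2+\ell/2\}$. So Theorem 2 applies to $\pi:G^{B'}\to\mathrm{Alt}(B')$, and $x$ is unaffected.

The pointwise stabilizer of the unaffected particles is normal in $G^{B'}$ and maps onto $\mathrm{Alt}(B')$. Its intersection $N_x$ with $G^B$ is normal in $G^B$, fixes $x$, and maps onto $\mathrm{Alt}(B)$.

If two normal subgroups of $G^B$ map onto $\mathrm{Alt}(B)$, so does their intersection. Indeed it contains their commutator subgroup, and $\mathrm{Alt}(B)$ is perfect. Hence $\bigcap_xN_x$ maps onto $\mathrm{Alt}(B)$. ∎

Choose disjoint four-element **blocks** $B_0,\dots,B_{6k-1}\subseteq\{2,\dots,\ell\}$. Let $T(x)$ be the set of indices of the blocks that meet $S(x)$, so that $|T(x)|\le k$. For a set $T$ of indices put $\Omega_T=\{x:T(x)\subseteq T\}$. This set is $K$-invariant.

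Exchanging two blocks by four transpositions is an even permutation. So for $i\ne j$, Lemma 11 gives $u_{ij}\in G$ such that $\pi(u_{ij})$ is such an exchange of $B_i$ and $B_j$, and $u_{ij}$ fixes every $x$ with $i,j\notin T(x)$.

### Step 2: Schedules

A **move** is a triple $(i,j,t)$, with a source $i\in\{0,\dots,6k-1\}$, a target $j\in\{1,\dots,6k-1\}\setminus\{i\}$, and a time $t\in\mathbb Z$. Moves $(i,j,t)$ and $(i',j',t')$ are **compatible** if $i\ne i'$, $j\ne j'$, $t\ne t'$, and
$$j=i'\Rightarrow t'<t,\qquad\qquad j'=i\Rightarrow t<t'.$$
A **schedule** for $T$ is a set of pairwise compatible moves, one for each source in $T$.

Picture a token on each $i\in T$ that jumps to its target at its time. Compatibility ensures that when a token jumps, no other token is on its source or its target. No token ends on $0$.

For a schedule $s$, let $w(s)\in G$ apply the elements $u_{ij}$ of its moves in order of time. Fix $j_0\in B_0$ and an element $g\in K$ that extends $\sigma_1\sigma_{j_0}$. Define
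$$g(s)=w(s)^{-1}\,g\,w(s)\in K .$$

**Lemma 12.** *Let $s$ be a schedule for $T$.*

1. *If $s'\subseteq s$ is its restriction to $T'\subseteq T$, then $g(s)$ and $g(s')$ agree on $\Omega_{T'}$.*
2. *On the detected particles in $\Omega_T$, the element $g(s)$ acts as $\sigma_1$.*

*Proof.* Follow a particle $x\in\Omega_{T'}$ through the factors of $w(s)$. By induction on time, the blocks that meet its current support are among the current positions of the tokens from $T'$. A move of any other token involves none of those positions, so it fixes the current particle. Hence $w(s)=w(s')$ on $\Omega_{T'}$.

Now $y=g(s')x$ also lies in $\Omega_{T'}$, and $w(s)y=w(s')y=gw(s')x=gw(s)x$. So $y=g(s)x$, which proves (1).

The permutation $\pi(w(s))$ fixes $1$ and permutes the blocks. It sends each block indexed by $T$ to the final position of its token, which is not $B_0$. So $g(s)$ acts on $D$ as $\sigma_1\sigma_j$, where $j=\pi(w(s))^{-1}(j_0)$ lies in a block not indexed by $T$. This proves (2). ∎

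### Step 3: Consistent integer weights

The weights we need are a timed version of the pigeonhole designs of proof complexity [Beame *et al.*, 1998; Razborov, 1998]. We obtain them by a nerve argument of a standard kind [Björner, 1995; Meshulam, 2001]. Call a simplicial complex **$d$-acyclic** if its reduced integer homology vanishes in degrees at most $d$. For $d=-1$ this means that it has a vertex.

**Lemma 13.** *Let $d\ge-1$, and let a possibly infinite graph be properly coloured with at least $d+2$ colours. Suppose that for every colour and every set $F$ of at most $2d+2$ vertices, some vertex of that colour is adjacent to all members of $F$ of other colours. Then the clique complex is $d$-acyclic.*

*Proof.* We use the following form of the nerve theorem. Take finitely many subcomplexes, and suppose that any $p$ of them have a $(d-p+1)$-acyclic intersection, for $1\le p\le d+2$. Then their union is $d$-acyclic. This follows by induction on their number. The union of all but the last is $d$-acyclic, its intersection with the last is $(d-1)$-acyclic, and the Mayer–Vietoris sequence gives the claim.

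Now induct on $d$. The case $d=-1$ is immediate, so let $d\ge0$ and fix a colour. Every face of dimension at most $d$ lies in the closed star of a vertex of that colour. So any cycle of dimension at most $d$ lies in a union of finitely many such stars.

Each star is a cone. For $2\le p\le d+2$, the intersection of $p$ stars is the clique complex on the common neighbours of their centres. That graph has at least $d+1$ colours, and it satisfies the hypothesis for sets of size at most $2d+2-p$. Since $2d+2-p\ge2(d-p+1)+2$, it is $(d-p+1)$-acyclic by induction. Thus the union is $d$-acyclic, and the cycle is a boundary. ∎

**Lemma 14.** *There are integers $c(s)$, indexed by the schedules for sets $T$ with $|T|\le2k$ and almost all zero, such that $c(\emptyset)=1$ and*
$$\sum_{s\text{ for }T,\ s\supseteq s'}c(s)=c(s')\tag{2}$$
*for every such $T$, every $T'\subseteq T$ and every schedule $s'$ for $T'$.*

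*Proof.* For $1\le|T|\le2k$, let $\Delta_T$ be the clique complex of the compatibility graph on moves with source in $T$, coloured by source.

Given $i\in T$ and a set $F$ of at most $2|T|-2$ such moves, choose a target $j$ that is neither in $T$ nor a target in $F$. This excludes at most $6k-2$ of the $6k-1$ targets. Choose a time $t$ earlier than all times in $F$. Then $(i,j,t)$ is compatible with every move of $F$ that has another source. By Lemma 13, $\Delta_T$ is $(|T|-2)$-acyclic.

The faces of $\Delta_T$ with $|T|$ vertices are the schedules for $T$. Orient all faces by increasing source, and let $\Psi_\emptyset$ be the empty face. For $T=\{i_0<i_1<\cdots\}$, choose inductively an integer chain $\Psi_T$ of dimension $|T|-1$ in $\Delta_T$ with
$$\partial\Psi_T=\sum_p(-1)^p\,\Psi_{T\setminus\{i_p\}}.$$
This is possible because the right side is a cycle of dimension $|T|-2$. Let $c(s)$ be the coefficient of $s$ in $\Psi_T$. Comparing coefficients gives (2) when $|T\setminus T'|=1$, and iteration gives the general case. ∎

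### Step 4: The matrix $A$

For $|T|\le2k$ define the integer matrix
$$A_T=\sum_{s\text{ for }T}c(s)\,g(s).$$
By Lemma 12(1) and equation (2), $A_Te_x=A_{T(x)}e_x$ whenever $x\in\Omega_T$. Define $A$ by $Ae_x=A_{T(x)}e_x$.

Then $A$ is an integer matrix that is block diagonal over the $K$-orbits, as is each $A_T$. The set $\Omega_T$ is a union of $K$-orbits, so $A$ and $A_T$ have the same rows and the same columns at all indices in $\Omega_T$. The weights of the schedules for any $T$ sum to $1$, so by Lemma 12(2) the detected block of $A$ is $\sigma_1$.

It remains to show that $AV\subseteq V$. Let $\Pi$ be the orthogonal projection onto $V$. It commutes with $G$, because permutation matrices are orthogonal and $G$ preserves $V$. Hence it commutes with every $A_T$. Given particles $x$ and $y$, take $T=T(x)\cup T(y)$, which has at most $2k$ elements. Then
$$(A\Pi)_{yx}=(A_T\Pi)_{yx}=(\Pi A_T)_{yx}=(\Pi A)_{yx}.$$
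So $A$ commutes with $\Pi$ and therefore preserves $V$. This proves $(*)$. ∎
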